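# Multi-objective ω-Regular Control with Pure Strategies Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted and lexicographic preferences over ω-regular objectives can be translated to scalar rewards for reinforcement learning. A third standard preference asks that each objective hold with at least a given probability. If the discounted reward may depend on the whole history, such thresholds have a faithful translation exactly when some *pure* strategy, with unrestricted memory, meets them. We show that this is undecidable for finite Markov decision processes (MDPs) with rational probabilities and exact, non-strict rational thresholds. The problem is $\Pi^0_1$-complete, and it is hard already for one fixed MDP with sixteen reachability objectives. In the same MDP, there are thresholds that a pure strategy meets but no computable pure strategy does. For these thresholds a faithful bounded discounted reward exists, but no computable one does. The proof simulates a counter machine without an opponent to check the simulation. The machine protects itself: it uses a lower bound for linear forms in logarithms to compute counter values that make errors impossible to conceal.

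**Key Words and Phrases:** Multi-objective Markov decision processes, ω-regular objectives, pure strategies, reward translation, undecidability

## 1 INTRODUCTION

Reinforcement learning (RL) optimises one scalar reward, while the requirements on a system usually consist of several temporal properties. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [15] connect the two for weighted and lexicographic preferences over ω-regular objectives. Their rewards are *faithful*: a strategy that maximises the reward is optimal for the preference.

Their proofs start from the fact that both preferences have optimal strategies that are pure and use finite memory. Purity is indispensable, because every bounded discounted reward has a pure maximiser. Finite memory is not, because a reward may be any function of the history. The scope of reward translation therefore depends on the following question.

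**Pure Achievability.** *Which trade-offs between ω-regular objectives can a strategy realise if it may remember everything but may not toss coins?*

### 1.1 Threshold Preferences

A direct way to specify a trade-off is to give a lower bound for the probability of each objective. For randomised strategies, such thresholds can be checked by linear programming [14]. Pure strategies behave differently, even on very small MDPs.

*Example 1.1 (An Even Split).* An agent repeatedly chooses between actions $1$ and $2$. Action $i$ leads to the absorbing goal $i$ with probability $1/3$, and otherwise the agent chooses again. We want each goal to be reached with probability at least $1/2$. Weights do not help: equal weights make all strategies optimal, and unequal weights make the agent neglect one goal.

A pure strategy meets the thresholds if and only if $\sum_t d_t\cdot\frac13\left(\frac23\right)^t=\frac12$, where $d_t\in\{0,1\}$ indicates action $1$ at time $t$. Choosing the digits greedily gives a solution. No eventually periodic sequence is a solution, because its sum has an odd denominator. So a pure strategy needs infinite memory here. There is still a simple faithful reward, which penalises every departure from the greedy sequence. ◀

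One might hope that the example is typical, so that an algorithm could tell whether a pure solution exists and a program could then generate the reward. We show that both hopes fail.

### 1.2 Contributions

All MDPs below are finite and have rational probabilities. Thresholds are rational and non-strict, and they must be met exactly.

- **Undecidability.** Pure achievability for multiple ω-regular objectives is $\Pi^0_1$-complete, that is, equivalent to non-halting. It is hard for one fixed MDP with sixteen reachability objectives (Corollary 6.2). The same holds for the existence of a faithful bounded discounted reward.
- **Universality.** In that MDP, the pure strategies that meet suitable thresholds encode any given effectively closed set of binary sequences (Theorem 6.1). Some thresholds are therefore met by a pure strategy, but by no computable pure strategy.
- **Rewards that cannot be programmed.** For those thresholds, a faithful bounded discounted reward exists, but no computable one does (Theorem 6.3).
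- **Other criteria.** With sixteen objectives, undecidability extends to the existence of pure max-min optimal strategies, and to thresholds on discounted rewards for every fixed rational discount factor (Corollary 6.4).

**The Obstacle.** Undecidability is known for pure strategies in two-player stochastic games [9], where an opponent can challenge any step of a simulated computation. In an MDP, we have only finitely many equations between infinite sums. An error in one step might be cancelled by infinitely many later errors. Whether this can happen depends on whether a particular rational number lies in a Cantor-like set. Questions of this kind underlie the target discounted-sum problem, which was left open in [5].

**The Approach.** We leave these questions unanswered and show instead that the counter values at which cancellation might occur are sparse. Long intervals that avoid them can be found in little space. The simulated machine computes such intervals itself and always keeps a counter, its *shield*, in the middle of one. The shield forces a long pause after every test, and everything after the pause is too small to cancel an error.

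## 2 PRELIMINARIES

### 2.1 Markov Decision Processes and ω-Regular Objectives

An MDP $\mathcal M$ has finitely many states, an initial state $s_0$, and a finite nonempty set of actions at each state. Action $a$ at state $s$ has a rational successor distribution $T(s,a)$, and transitions carry labels from a finite alphabet. An action is *branching* if it has at least two possible successors. A *sink* is a state whose only action is a self-loop.

A strategy $\mu$ maps each finite run to a distribution over the actions at its last state. It is *pure* if all these distributions are point distributions. An ω-regular objective $\varphi$ is a set of label sequences given by a Büchi automaton, and $\Pr^\mu(\varphi)$ is its probability under $\mu$. Reaching a given sink is such an objective.

An *end-component* is a set of state-action pairs that is closed under successors and strongly connected. We use three known facts.

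- **(F1)** Under every strategy, the state-action pairs taken infinitely often almost surely form an end-component [10].
- **(F2)** Given $\varphi_1,\dots,\varphi_k$, the vectors $v\in[0,1]^k$ for which some strategy has $\Pr^\mu(\varphi_i)\ge v_i$ for all $i$ form a computable rational polytope [14].
- **(F3)** Every nonnegatively weighted sum of the probabilities $\Pr^\mu(\varphi_i)$ is maximised by a pure strategy [14, 15].

### 2.2 Counter Machines and Effectively Closed Sets

A *counter machine* has finitely many control states, five counters $c=(c_1,\dots,c_5)\in\mathbb N^5$, and a specified initial configuration. An instruction consists of a source state, a target state, a *guard*, and an *update* $u$. The guard specifies exactly which counters are zero. The update changes at most one counter, by $\pm1$, and does not decrement a counter that the guard declares zero. Several instructions may be enabled at once. We write $c(n)$ for the counters after $n$ steps of a computation, and $|c(n)|$ for their sum.

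Three counters can simulate a Turing machine by storing the two halves of its tape as integers [16, 19]. While at most $S$ cells are in use, the counters stay below $2^{O(S)}$, and one step of the Turing machine takes $2^{O(S)}$ instructions.

Fix a standard enumeration of oracle Turing machines. Let $\mathcal P_x$ be the set of $\alpha\in\{0,1\}^\omega$ such that machine $x$ with oracle $\alpha$ does not halt on empty input. These are the *effectively closed sets*. Deciding whether $\mathcal P_x\neq\emptyset$ is $\Pi^0_1$-hard, as machines that ignore their oracle show. Some $\mathcal P_x$ is nonempty and has no computable member [17].

### 2.3 Linear Forms in Logarithms

We need one result from number theory. It is a special case of the Baker–Feldman theorem [4, Theorem 3.1].

**Theorem 2.1.** *There is an integer $\kappa\ge1$ such that $|a\ln2+b\ln3|\ge H^{-\kappa}$ for all integers $(a,b)\ne(0,0)$ and all $H\ge\max(|a|,|b|,2)$.*

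Fix any integer $E\ge200\kappa$, and put $\beta=(3/4)^E$ and $\theta=2\beta$. Since $0.41<\log_2(4/3)<0.42$,

$$2^{-E/2}\le\beta/2<\theta\le2^{-E/3}\le2^{-66\kappa}.\tag{1}$$

By unique factorisation, the number $\beta^t2^y$ determines the integers $t$ and $y$. The next lemma makes this quantitative.

**Lemma 2.2 (Separation).** *If $(t,y)\ne(0,0)$ are integers and $H\ge\max(|y|,4)$, then $|\ln(\beta^t2^y)|\ge(16H)^{-\kappa}$.*

*Proof.* We may assume that the left side is at most $1$. Then $E|t|\ln(4/3)\le H\ln2+1$, so $E|t|\le4H$. Apply Theorem 2.1 with $a=y-2Et$ and $b=Et$, which are at most $9H$ in absolute value. □

## 3 REWARD TRANSLATION FOR THRESHOLD PREFERENCES

### 3.1 Problem Definition

A strategy $\mu$ *achieves* $v\in[0,1]^k$ if $\Pr^\mu(\varphi_i)\ge v_i$ for all $i$. The *pure achievability problem* asks, given $\mathcal M$, objectives $\varphi_1,\dots,\varphi_k$, and a rational $v$, whether some pure strategy achieves $v$.

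Fix a rational discount factor $0<\gamma<1$. A *reward* is any function $\rho$ from finite runs to $[-1,1]\cap\mathbb Q$. It may be tailored to $\mathcal M$ and $v$. The value of a strategy is

$$V(\mu)=\mathbb E^\mu\sum_{n\ge1}\gamma^{n-1}\rho(s_0,a_1,s_1,\dots,a_n,s_n).$$

The reward is *faithful* for $v$ if every strategy that maximises $V$ achieves $v$.

**Lemma 3.1.** *A faithful reward for $v$ exists if and only if a pure strategy achieves $v$.*

*Proof.* The finite runs form a countable MDP with finite action sets. Every bounded discounted reward on such an MDP has a pure maximiser [20, Section 6.2]. If the reward is faithful, this maximiser achieves $v$.

Conversely, let the pure strategy $\mu$ achieve $v$. Give reward $-1$ whenever the last action differs from the one prescribed by $\mu$, and $0$ otherwise. Every maximiser follows $\mu$ almost surely. □

### 3.2 An Upper Bound

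**Theorem 3.2.** *The pure achievability problem belongs to $\Pi^0_1$.*

*Proof.* Replace $\mathcal M$ by its product with deterministic parity automata for the objectives. This preserves pure strategies. The objectives satisfied by a run now depend only on the transitions that it takes infinitely often. Let $P_s$ and $X_s$ be the sets of vectors achieved from state $s$ by arbitrary and by pure strategies, respectively.

Call $s$ *rich* if it lies in an end-component that contains a branching action. We claim that $X_s=P_s$ for rich $s$. Each vertex of $P_s-\mathbb R_{\ge0}^k$ is the unique maximiser of a nonnegatively weighted sum. By (F2) and (F3), every $v\in P_s$ is therefore achieved by a finite mixture of pure strategies. From a rich state, a pure strategy can try the branching action repeatedly. It uses the independent outcomes to sample from the mixture in almost surely finite time, returns to $s$, and follows the sampled strategy. This proves the claim.

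Call a path *plain* if all its actions are non-branching and are taken at states that are not rich. For a family $U=(U_s)$ of subsets of $[0,1]^k$, define $\Phi(U)_s=P_s$ if $s$ is rich. Otherwise, let $\Phi(U)_s$ be the union of the following finitely many sets:

1. $P_{s'}$, for each rich $s'$ reachable from $s$ by a plain path;
2. $\{v:0\le v\le u\}$, for each satisfaction vector $u\in\{0,1\}^k$ of an infinite plain path from $s$;
3. the Minkowski sum $\sum_{s''}T(s',a)(s'')\,U_{s''}$, for each branching action $a$ at a state $s'$ that is not rich and is reachable from $s$ by a possibly empty plain path.

Following a pure strategy along its initial plain path shows that $X\subseteq\Phi(X)$. Start with $U^0_s=[0,1]^k$ and put $U^{n+1}=\Phi(U^n)$. These sets decrease and contain $X$, and they are computable finite unions of rational polytopes. By compactness, their intersection $U$ satisfies $U\subseteq\Phi(U)$.

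Given $v\in U_s$, unfold this inclusion to obtain a pure strategy that maintains a promised vector, initially $v$. At a rich state, and in cases 1 and 2, the strategy fulfils its promise. In case 3, it assigns promises to the successors whose average is the current promise.

Its probability vector thus falls short of $v$, in each coordinate, by at most the probability that case 3 occurs $n$ times. The pair $(s',a)$ in case 3 lies in no end-component, so this probability tends to zero by (F1). Hence $X=U$, and $v$ is achieved by a pure strategy if and only if $v\in U^n_{s_0}$ for all $n$. □

## 4 FROM TURING MACHINES TO SHIELDED COUNTER MACHINES

### 4.1 Exceptional Integers

Let $K$ be the set of all sums $\sum_{t\in I}w_t$ such that $0\in I\subseteq\mathbb N$, $w_0=1$, and $w_{t+1}/w_t\in\{\beta/2,\beta,2\beta\}$ for all $t$. Then $1\in K\subseteq[1,2]$. In Section 5, this set will cover every possible future of a simulation, correct or not.

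*Definition 4.1.* An integer $y$ is *exceptional* if

$$\beta^t2^y=\frac{\xi_1\xi_2}{\xi_3\xi_4}\qquad\text{for some }t\in\mathbb Z\text{ and }\xi_1,\dots,\xi_4\in K.$$

Zero is exceptional. We do not need to know which other integers are, because we can avoid them.

**Lemma 4.2 (Avoidance).** *For each $r\ge75$ one can compute, in space polynomial in $r$, an integer $b_r\in[4^r,2\cdot4^r]$ whose distance from every exceptional integer exceeds $2^r$.*

*Proof.* We work on the circle $\mathbb R/(\ln\beta)\mathbb Z$. By Lemma 2.2, the points $y\ln2$, for integers $y\in[4^r,2\cdot4^r]$, have pairwise distances at least $\delta=2^{-\kappa(2r+4)}$.

Put $m=\lfloor r/22\rfloor$. Truncating the sums in $K$ after index $m$ gives a set $K_m$ of at most $6^m$ rationals. Truncation changes a sum, and hence its logarithm, by at most $\theta^m$. Let $Z$ consist of the points $\ln(\xi_1\xi_2/(\xi_3\xi_4))$ with all $\xi_i\in K_m$. Then $|Z|\le6^{4m}\le2^{r/2}$. If $y$ is exceptional, the distance from $y\ln2$ to $Z$ is at most

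$$4\theta^m\le2^{2+66\kappa-3\kappa r}\le\delta/8.$$

For each integer $y\in[4^r,2\cdot4^r]$, compute this distance with error at most $\delta/16$. *Flag* $y$ if the result is at most $\delta/4$. Every exceptional $y$ is flagged. For a flagged $y$, the point $y\ln2$ is at distance less than $\delta/2$ from a point of $Z$, and each point of $Z$ serves at most one $y$. So at most $2^{r/2}$ integers are flagged.

The interval contains at least $2^{r-2}$ disjoint blocks of $2^{r+1}+1$ consecutive integers. Some block has no flag, and we let $b_r$ be the centre of the first such block.

The integers $y$ and the points of $Z$ have descriptions of length $O(r)$ and can be enumerated one at a time. The logarithms are needed to $O(r)$ bits. Polynomial space therefore suffices. □

### 4.2 A Universal Shielded Machine

*Definition 4.3.* A counter machine is *shielded* if, for every computation of $n\ge0$ steps, some counter $c_s(n)$ has distance greater than $2+\log_2N$ from every exceptional integer, where $N=|c(0)|+n+9$.

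Since zero is exceptional, a shielded machine always has $|c(n)|\ge6$.

**Lemma 4.4.** *There is a shielded counter machine $\mathcal U$, with some instructions designated as signals, that has the following properties.*

1. *Distinct instructions enabled in the same reachable configuration have distinct updates.*
2. *Exactly one infinite computation has no signal, and it is computable. There is a computable sequence $n_0<n_1<\cdots$ such that every other infinite computation follows it for $n_x$ steps, for some $x$, and then executes its only signal.*
3. *The infinite computations that signal after $n_x$ steps are in bijection with $\mathcal P_x$. The bijection is computable in both directions, uniformly in $x$.*

*Proof.* Counters $c_1,c_2,c_3$ simulate a Turing machine, which can also increment $c_4$ and $c_5$ and records their values on its tape. It works in epochs $r=r_0,r_0+1,\dots$. Throughout epoch $r$, counter $c_{4+(r\bmod2)}$ holds $b_r$. Initially the tape records $r_0$ and $b_{r_0}$, the appropriate counter holds $b_{r_0}$, and the other of $c_4,c_5$ is zero.

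In epoch $r$, the machine computes $b_{r+1}$ and raises the other counter to that value. It then makes one binary choice.

- If it has not signalled yet, it chooses whether to signal. If it does, it stores $x=r-r_0$.
- If it signalled earlier, it guesses the next bit of an oracle $\alpha$. With $j$ bits guessed, it runs machine $x$ for $j$ steps, or until a bit not yet guessed is queried. If machine $x$ halts in this run, so does $\mathcal U$.

Everything else is deterministic. One alternative of each choice increments and then decrements $c_1$, and the other leaves the counters unchanged. Properties 1–3 follow.

It remains to choose $r_0$. By Lemma 4.2, and since $x,j\le r$, epoch $r$ uses space polynomial in $r$. Each epoch ends or halts, so it takes at most exponentially many steps in that space bound. The program does not depend on $r_0$. There is thus a polynomial $q$, independent of $r_0$, such that $|c(0)|+n+9\le2^{q(r)}$ whenever step $n$ belongs to epoch $r$. Choose $r_0\ge75$ such that $2^r\ge2+q(r)$ for all $r\ge r_0$. The counter that holds $b_r$ then satisfies Definition 4.3 throughout epoch $r$. □

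## 5 FROM SHIELDED COUNTER MACHINES TO DISCOUNTED SUMS

**Tokens.** A *token* is a finite directed multigraph with an initial vertex and an initial height $h\in\mathbb Z$. Every vertex has an outgoing edge. Each edge has a *shift* in $\{-1,0,1\}$ and an *output* in $\mathbb Q^{15}$.

Consider an infinite path from the initial vertex. Its *height* $y_t$ at time $t$ is $h$ plus the sum of its first $t$ shifts, and its *weight* is $w_t=\beta^t2^{y_t}$. Its *value* is $\sum_{t\ge0}w_to_t$, where $o_t$ is the output of the edge taken at time $t$. By (1), every step multiplies the weight by a number in $[2^{-E/2},\theta]$. In particular, all weights after time $t$ sum to less than $w_t$.

We name the fifteen unit vectors $\mathbf e_{i,p}$, $\mathbf f_p$, and $\mathbf g$, where $0\le i\le5$ and $p\in\{0,1\}$.

**Key Reduction.** We represent $\mathcal U$ by seven tokens: six *walls* and a *ball*. Counter $c_i$ is the difference between the heights of walls $i$ and $i-1$. The ball carries the control state and visits every wall once per instruction.

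*Definition 5.1 (Walls).* For $0\le i\le5$, wall $i$ has initial height $-\sum_{j>i}c_j(0)$. At each time $t$, it either waits or marks. Waiting has shift $0$ and output $0$. Marks are numbered from $0$. Mark number $n$ has output $-\mathbf e_{i,\,n\bmod2}$, and its shift is the element of $\{-1,0,1\}$ congruent to $t$ modulo $3$.

*Definition 5.2 (Ball).* The ball has initial height $0$ and moves in rounds $n=0,1,\dots$. With the first step of round $n$, it chooses an instruction that leaves its current control state. Let $u$ be the update of this instruction and let $p=n\bmod2$. For $i=0,\dots,5$ in turn, the ball does the following.

1. If $i=0$, it takes any number of steps with shift $-1$. If $i\ge1$, it takes steps with shift $+1$: none if the guard says $c_i=0$, and any positive number otherwise. We call these steps *climb $i$*.
2. It takes the least number of steps with shift $0$, at most two, that makes the time congruent to $u_1+\dots+u_i$ modulo $3$.
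3. It *marks*: it takes one step with shift $0$ and output $\mathbf e_{i,p}$.

The round then ends, and the control state is updated. If no instruction leaves the control state, the round lasts forever with shift $0$.

There are two further contributions to the output. Every step of round $n$ adds $d\,\mathbf f_p$ for a freely chosen integer $d$ with $|d|\le D=2^{2E+1}$. The first step of a round adds $\mathbf g$ if the chosen instruction is a signal.

Both definitions describe finite graphs. Put $L=2|c(0)|+18$ and $\phi=2^{-EL}/5$. A *play* is a choice of one infinite path in each of the seven tokens. It is *balanced* if the sum of their values is

$$z(a)=\phi\,\mathbf f_0+\phi\,\mathbf f_1+a\,\mathbf g\qquad\text{for some real }a.$$

Let $\tau_n$ be the time at which round $n$ starts. Let $B_{n,i}$ be the weight of the ball at its mark $i$ in round $n$. Let $W_{n,i}$ be the weight of wall $i$ at its mark number $n$, or $0$ if there is no such mark. A completed round $n$ is *exact* if $B_{n,i}=W_{n,i}$ for all $i$.

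**Correctness.** We first record what exact rounds do, writing $c(-1)=c(0)$.

**Lemma 5.3.** *If rounds $0,\dots,n-1$ are exact, their instructions form a computation of $\mathcal U$. After $n$ marks each, walls $i$ and $i-1$ differ in height by $c_i(n)$. The computation determines the times and heights of the ball in these rounds, and for $m<n$,*

$$6\le\tau_{m+1}-\tau_m-|c(m-1)|-|c(m)|\le18.\tag{2}$$

*Proof.* Equal weights imply equal times and equal heights. By induction, climb $i$ of round $m$ has length $c_i(m)$, so the guard holds. Wall $i$ then shifts by $u_1+\dots+u_i\in\{-1,0,1\}$, which applies the update to the height differences. Wall $0$ never moves, so the descent of round $m$ has length $|c(m-1)|$. The other steps are six marks and at most twelve steps of waiting. □

The coordinates $\mathbf f_0$ and $\mathbf f_1$ force progress and limit how far the ball can stray.

**Lemma 5.4 (Progress).** *In a balanced play, every round ends, and $\tau_{n+1}\le9\max(L,\tau_n)$.*

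*Proof.* Suppose round $n$ has started. Put $M=\max(L,\tau_n)$ and $p=(n+1)\bmod2$. Let $R$ be $\phi$ minus the contribution to coordinate $\mathbf f_p$ before time $\tau_n$.

For the ball, $2^{(2E+1)t}w_t$ is an integer. So $5\cdot2^{(2E+1)M}R$ is an integer that is not divisible by $5$. Hence $|R|\ge2^{-(2E+1)M}/5$.

Round $n$ contributes nothing to $\mathbf f_p$, so it must end. Later rounds contribute at most $2D\theta^{\tau_{n+1}}$ in absolute value. By (1), and since $M\ge18$,

$$E\tau_{n+1}/3\le(2E+1)M+2E+5\le3EM.\qquad\square$$

**Theorem 5.5 (Soundness).** *In a balanced play, every round is exact.*

*Proof.* By Lemma 5.4, the ball completes infinitely many rounds. Assume that the rounds before $n$ are exact, and put $N=|c(0)|+n+9$. We show that round $n$ is exact.

*Step 1: The next two rounds match up to factors from $K$.* Let $m\in\{n,n+1\}$. In coordinate $\mathbf e_{i,\,m\bmod2}$, all marks numbered below $m$ belong to exact rounds and cancel. Therefore

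$$\sum_{j\ge0}B_{m+2j,i}=\sum_{j\ge0}W_{m+2j,i}.\tag{3}$$

The left side is positive, so wall $i$ makes its mark number $m$. Each side of (3) is its first term times an element of $K$. Thus

$$W_{m,i}/B_{m,i}\in\{\xi/\xi':\xi,\xi'\in K\}\subseteq[1/2,2].\tag{4}$$

*Step 2: The shield forces a long climb.* Let $s$ be the counter that Definition 4.3 provides for $c(n)$. Fix $m\in\{n,n+1\}$. Let $\Delta$ be the height of wall $s$ minus that of wall $s-1$, each taken at its mark number $m$. A mark moves a wall by at most one, so Lemma 5.3 gives $|\Delta-c_s(n)|\le2$.

Let $\ell\ge0$ be the length of climb $s$ in round $m$. For some integer $t$,

$$\frac{W_{m,s}}{B_{m,s}}\cdot\frac{B_{m,s-1}}{W_{m,s-1}}=\beta^t2^{\Delta-\ell}.$$

By (4), the integer $\Delta-\ell$ is exceptional. Its distance from $c_s(n)$ is at most $2+\ell$, so $\ell>\log_2N$.

For every $i$, climb $s$ of round $n$ or of round $n+1$ lies between the ball's marks $i$ in these two rounds. By (1),

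$$B_{n+1,i}\le N^{-66\kappa}B_{n,i}.\tag{5}$$

*Step 3: Any error in round $n$ is small.* In (3) with $m=n$, the terms with $j\ge1$ come after mark number $n+1$ of the respective token. They sum to at most $B_{n+1,i}$ on the left. On the right, they sum to at most $W_{n+1,i}\le2B_{n+1,i}$. Hence $|W_{n,i}-B_{n,i}|\le2B_{n+1,i}$. Since $|\ln\xi|\le2|\xi-1|$ on $[1/2,2]$, inequality (5) gives

$$|\ln(W_{n,i}/B_{n,i})|\le4N^{-66\kappa}.\tag{6}$$

*Step 4: A nonzero error would be larger.* By (2), $\tau_n\le2N^2$, and also $L\le2N^2$. Lemma 5.4 gives $\tau_{n+1}\le18N^2$, which bounds the absolute height of the ball in round $n$. A wall has absolute height at most $N$ at its mark number $n$. So $W_{n,i}/B_{n,i}=\beta^t2^y$ with $|y|\le19N^2$.

If this ratio differs from $1$, Lemma 2.2 and $N\ge9$ give

$$|\ln(W_{n,i}/B_{n,i})|\ge(304N^2)^{-\kappa}\ge N^{-5\kappa}.$$

This contradicts (6). □

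For the converse, we must choose the digits $d$. The next lemma uses the usual digit selection in a rational base (cf. [2]).

**Lemma 5.6.** *Fix the shifts of the ball, a time $\tau$, a length $\ell\ge1$, and a rational $R$ with $|R|\le w_\tau$. One can compute integers $d_0,\dots,d_{\ell-1}$ with $|d_j|\le D$ and*

$$\Big|R-\sum_{j<\ell}d_jw_{\tau+j}\Big|\le2^{-(2E-1)(\ell-1)}\,w_\tau.$$

*Proof.* Write $w_{\tau+j}/w_\tau=3^{Ej}/2^{m_j}$, where $m_0=0$ and $2E-1\le m_j-m_{j-1}\le2E+1$. Round $R/w_\tau$ towards zero to a multiple of $2^{-m_{\ell-1}}$. The rounding error satisfies the claimed bound, and we represent the rounded number exactly.

For $j=\ell-1,\dots,1$, choose $0\le d_j<2^{m_j-m_{j-1}}$ such that subtracting $d_j3^{Ej}/2^{m_j}$ leaves a multiple of $2^{-m_{j-1}}$. This is possible because $3^{Ej}$ is odd. What remains is an integer $d_0$ with $|d_0|\le1+D\theta/(1-\theta)\le D$. □

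**Theorem 5.7 (Completeness).** *From an infinite computation of $\mathcal U$, one can compute a balanced play in which the ball follows that computation.*

*Proof.* In round $n$, let the ball descend $|c(n-1)|$ steps, and let climb $i$ have length $c_i(n)$. Let wall $i$ mark exactly when the ball makes its mark $i$. Every round is then exact, so the coordinates $\mathbf e_{i,p}$ sum to zero.

Put $\ell_n=\tau_{n+1}-\tau_n$. By (2) and $|c(n)|\ge6$, we have $\ell_n\ge18$ and $\ell_{n+1}\le\ell_n+14\le2\ell_n$.

Let $R_n$ be $\phi$ minus the contribution to $\mathbf f_{n\bmod2}$ before round $n$. We maintain $|R_n|\le w_{\tau_n}$. This holds for $n=0,1$, because $R_0=R_1=\phi$ and $\ell_0\le L$. Applying Lemma 5.6 to round $n$ gives digits with

$$|R_{n+2}|\le2^{-(2E-1)(\ell_n-1)}w_{\tau_n}\le2^{-3E\ell_n/2}\,w_{\tau_n}\le2^{-E(\ell_n+\ell_{n+1})/2}\,w_{\tau_n}\le w_{\tau_{n+2}}.$$

Thus $R_n\to0$, and both coordinates $\mathbf f_p$ sum to $\phi$. □

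## 6 FROM DISCOUNTED SUMS TO REACHABILITY THRESHOLDS

### 6.1 Pure Strategies

**Theorem 6.1 (Universality).** *There are an MDP $\mathcal M$ with sixteen sinks and a computable sequence of rational vectors $v_0,v_1,\dots$ with the following properties, where objective $j$ is to reach sink $j$.*

1. *Each $v_x$ is a Pareto optimal vector, achieved by a randomised stationary strategy.*
2. *From any pure strategy that achieves $v_x$, one can compute a member of $\mathcal P_x$.*
3. *From any member of $\mathcal P_x$, one can compute a pure strategy that achieves $v_x$.*

*Proof.* For a vector $o$ with fifteen coordinates, let $\hat o$ be $o$ followed by a sixteenth coordinate that makes the sum of all coordinates zero.

The states of $\mathcal M$ are $s_0$, the vertices of the seven tokens, and the sixteen sinks. At $s_0$, the action *start* leads to the initial vertex of each token with probability $1/7$. Sixteen further actions at $s_0$ lead directly to the respective sinks.

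The actions at a vertex are its outgoing edges. Consider an edge with shift $\sigma$ and output $o$ in a token with initial height $h$. It leads to its target vertex with probability $\lambda=\beta2^\sigma$, and to sink $j$ with probability

$$(1-\lambda)/16+\eta\,2^h\hat o_j.$$

Here $0<\eta\le1/10$ is a rational that is small enough to make all these numbers positive.

A pure strategy that chooses *start* has, in each token, exactly one run that avoids the sinks. It thus determines a play, and every play arises in this way. Both translations are computable.

After entering a token, the run remains in it for $t$ steps with probability $2^{-h}w_t$. If $\lambda_t$ is the continuation probability at time $t$, the sum $\sum_t2^{-h}w_t(1-\lambda_t)$ telescopes to $1$. If the seven values of the play sum to $z$, sink $j$ is therefore reached with probability $1/16+\eta\hat z_j/7$.

Let $a_x$ be the weight of the ball at the start of round $n_x$ when it follows the signal-free computation of $\mathcal U$ with exact rounds. These numbers are computable, and $1\ge a_0>a_1>\dots>0$. Put

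$$(v_x)_j=1/16+\eta\,\widehat{z(a_x)}_j/7.$$

The entries of $v_x$ are positive and sum to one. Randomising over the direct actions at $s_0$ proves part 1.

A pure strategy that achieves $v_x$ must choose *start* and meet all thresholds with equality. So it achieves $v_x$ if and only if its play is balanced with $\mathbf g$-coordinate $a_x$.

In a balanced play, the ball follows an infinite computation of $\mathcal U$, by Theorem 5.5 and Lemma 5.3. The $\mathbf g$-coordinate is $0$ if that computation has no signal, and it is $a_{x'}$ if the signal comes after $n_{x'}$ steps. Lemma 4.4 now gives part 2. Together with Theorem 5.7, it also gives part 3. □

**Corollary 6.2.** *Pure achievability and the existence of a faithful reward are $\Pi^0_1$-complete. Both remain so for one fixed MDP with sixteen reachability objectives. In that MDP, some rational vector is achieved by a pure strategy but by no computable pure strategy.*

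*Proof.* Combine Theorems 3.2 and 6.1 with Lemma 3.1 and the facts about $\mathcal P_x$ in Section 2.2. □

### 6.2 Computable Rewards

A computable reward need not have a computable maximiser, so Corollary 6.2 does not by itself exclude a computable faithful reward. We exclude one by using the fact that a reward sees only one run at a time.

**Theorem 6.3.** *In the MDP of Theorem 6.1, there is a rational threshold vector that has a faithful reward but no computable faithful reward. This holds for every rational discount factor $0<\gamma<1$.*

*Proof.* Choose $x$ such that $\mathcal P_x$ is nonempty and has no computable member. A faithful reward for $v_x$ exists by Theorem 6.1 and Lemma 3.1. Suppose that a computable reward is faithful, and let $O$ be its nonempty set of pure maximisers. All members of $O$ achieve $v_x$, and so they choose *start*.

*All members of $O$ follow the same computation.* After *start*, the value $V$ is a sum of seven terms. Each term depends only on the choices made on runs that entered one particular token, and a maximiser maximises each term separately. Given $\mu,\mu'\in O$, the strategy that follows $\mu$ after entering the ball and $\mu'$ after entering a wall is therefore in $O$.

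By Theorem 5.5, the ball's marks under $\mu$ coincide with the walls' marks under $\mu'$. These coincide with the ball's marks under $\mu'$. The marks determine the counter values, which determine the computation by Lemma 4.4(1).

*That computation is computable.* Let $V_n$ be the expected discounted reward of the first $n$ steps. It is computable from the finite restriction of a pure strategy to those steps, and $|V-V_n|\le\varepsilon_n=\gamma^n/(1-\gamma)$. Let $O_n$ be the finite, computable set of restrictions with $V_n\ge\max V_n-2\varepsilon_n$. It contains the restriction of every member of $O$. Every extension of a member of $O_n$ is within $4\varepsilon_n$ of optimal.

To find the instruction of round $m$, search for an $n$ such that, in all members of $O_n$, the ball has begun round $m$ with the same instruction. Any answer found is correct.

To see that the search ends, note that all members of $O$ begin round $m$ at the same time with the same instruction. This property depends on finitely many choices. If it failed for a member of $O_n$ for infinitely many $n$, then compactness and the continuity of $V$ would give a member of $O$ for which it fails.

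Lemma 4.4(3) now yields a computable member of $\mathcal P_x$, a contradiction. □

### 6.3 Max-Min Preferences and Discounted Objectives

**Corollary 6.4.** *The following problems are undecidable.*

1. *Given an MDP with sixteen reachability objectives, does a pure strategy attain the maximum of $\min_j\Pr^\mu(\varphi_j)$ over all strategies $\mu$?*
2. *For any fixed rational $0<\gamma<1$: given an MDP with sixteen rational state-action reward functions and sixteen rational thresholds, is there a pure strategy whose expected $\gamma$-discounted rewards are all at least their thresholds?*

*Proof.* For part 1, give the ball a fresh copy of its initial vertex and subtract $z(a_x)$ from the outputs of the edges that leave it. Construct the MDP as before. The max-min value is $1/16$, attained by randomising at $s_0$. A pure strategy attains it if and only if the original values of its play sum to $z(a_x)$. Such a play exists if and only if $\mathcal P_x\ne\emptyset$.

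For part 2, choose $E$ so large that $\theta<\gamma$, and keep only the action *start* at $s_0$, with reward zero. Each edge now earns the reward vector $2^h\hat o$. It leads to its target with probability $\lambda/\gamma$, and otherwise to a sink with reward zero. A play whose values sum to $z$ earns $\gamma\hat z/7$ in expectation. The coordinates of this vector sum to zero, so it meets the thresholds $\gamma\,\widehat{z(a_x)}/7$ if and only if $z=z(a_x)$. □

## 7 RELATED WORK

**Multi-objective MDPs.** Etessami et al. [14] decide achievability for randomised strategies. For pure stationary strategies, the problem is NP-complete with discounted objectives [8], and with reachability or total reward objectives [11]. Delgrange et al. [11] also treat a given memory bound. Chatterjee, Forejt, and Wojtczak [7] study pure strategies on graphs with several discount factors. They obtain decidability for factors of the form $1/n$ and show that other factors can require infinite memory, as in Example 1.1. To our knowledge, decidability for pure strategies with unrestricted memory in MDPs had not been settled.

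**Undecidability.** The closest result is that of Chen et al. [9] for pure strategies in multi-objective stochastic games. Counters are also encoded in probabilities for branching-time objectives [6] and for Nash equilibria [23]. In these settings, an opponent, a nested formula, or an equilibrium condition imposes constraints after individual histories. Our thresholds constrain only the probabilities from the initial state.

Dube [12] proves undecidability results for attractors of affine iterated function systems. Quartz et al. [21] recently showed that mortality is undecidable for $2\times2$ integer matrices. Mortality has finite witnesses for its positive instances. By Theorem 3.2, no undecidable problem of that kind many-one reduces to ours. The picture of a ball moving between walls is familiar from signal machines [13], where exact collisions are part of the model. Here they have to be enforced, which is the purpose of the shield.

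**Reward Translation in RL.** The notion of faithfulness and the positive results for weighted and lexicographic preferences are those of [15]. Abel et al. [1] and Skalse and Abate [22] identify tasks that Markovian rewards cannot express. Alur et al. [3] and Le et al. [18] study which reward machines preserve optimality when the transition probabilities are unknown. The obstruction in Theorem 6.3 persists when the MDP is known and the reward may use any computable function of the history.

## 8 CONCLUSION

Thresholds on multiple ω-regular objectives can be checked by linear programming when strategies may randomise. For pure strategies, the problem is $\Pi^0_1$-complete, and its solutions can encode every effectively closed set. Consequently, no algorithm can decide whether given thresholds have a faithful discounted reward, and such a reward may exist without being computable.

These results concern exact thresholds and rewards that offer the agent no extra random bits. In our MDP, randomising the first action meets the thresholds. Runs are also absorbed at a geometric rate, so any pure solution can be approximated with finite memory. We have not tried to minimise the number of objectives. The proof needs separate coordinates for progress and for exactness, and it does not settle the case of two objectives with unrestricted memory.
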